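# Exact bounds on the optimum window length of Savitzky-Golay filters, uniform in the order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The window length of a Savitzky-Golay (SG) filter sets the balance between bias and variance. Sadeghi and Behnia gave an approximate formula for the length that minimizes the mean square error (MSE), assuming that the window is much longer than the filter order. In this paper, we replace that approximation by two-sided bounds that hold for every order and involve no limit. An explicit polynomial equation gives a lower bound on the optimum length for every signal and noise level, and polynomial signals attain it. Under a signal-to-noise condition with an absolute constant, a sinusoid has the longest optimum window among all signals with the same two difference energies. Up to rounding, the two bounds differ by an explicit factor of at most $e/2$, and this factor is best possible. The proofs expand the frequency response in Gegenbauer polynomials.

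## I. Introduction

The SG filter [1] smooths a sampled signal by fitting a polynomial of degree $n$ in a sliding window of length $N$. It is cheap and preserves the shape of peaks, so it is a standard tool in spectroscopy and biomedical signal processing. Its accuracy depends strongly on $N$.

Several theoretical aspects of the filter have been studied. The stability of repeated least squares smoothing is treated in [2-6], and [7] surveys related work. In [8] the coefficients are expressed through discrete Chebyshev polynomials. Selection of the length from data by Stein's unbiased risk estimate is considered in [9-10].

The closest work to ours is that of Sadeghi and Behnia [11]. For even $n$ and $N\gg n$, their Theorem 1 says that the optimum length is approximately

$$N_0=\left(\frac{K\sigma^2}{v_n}\right)^{\frac1{2n+5}},\qquad K=\frac{2(n+2)\,((2n+3)!)^2}{((n+1)!)^2}. \tag{1}$$

Here $\sigma^2$ is the noise power and $v_n$ is the mean square of the $(n+2)$th derivative of the signal. The derivation truncates a Taylor series and gives no error bound.

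In local polynomial regression, formulas of this kind and their higher-order corrections are known as limits for a fixed order [12-13]. In kernel density estimation, the existence and limit of the exact optimum are studied in [14]. Finite-sample upper bounds on the risk appear in [15-16], and [15] shows that asymptotic approximations can be poor. To our knowledge, no earlier result locates the minimizer of the true MSE of an SG filter with constants independent of the order.

We show that (1) should be replaced by the equation

$$\nu^3\prod_{i=1}^{n+1}(\nu^2-i^2)=\frac{K\sigma^2}{v_n}, \tag{2}$$

with $v_n$ now computed from differences. If $\nu_0>n+1$ is its root, Theorem 1 gives

$$\nu_0-1\le N_{opt}\le\rho\,\nu_0+1,\qquad 1\le\rho\le e/2,$$

where $\rho$ is explicit and tends to 1 for slowly varying signals. The lower bound holds whenever an optimum exists. The upper bound needs a signal-to-noise condition, which also guarantees existence. Theorem 2 shows that $\rho$ cannot be reduced, and (1) follows as a limiting case.

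Section II describes the model, and Section III gives the Gegenbauer form of the filter. The bounds are proved in Section IV and illustrated in Section V. Section VI concludes.

## II. Signal model

We observe $x(l)=f(l)+w(l)$, $l\in\mathbb Z$, where the noise samples are uncorrelated with zero mean and variance $\sigma^2>0$. As in [11], end effects are not modeled and $n$ is even (order $n+1$ gives the same filter). Throughout, we write

$$k=n+2,\qquad s=\sin^2\theta,\qquad \lambda=2\sin\theta,$$

where $\theta\in[0,\pi/2]$ is half the angular frequency.

Let $d$ be the $k$th central difference of $f$. We assume that the time averages $\lim_{L\to\infty} L^{-1}\sum_{l=1}^L d(l)d(l+i)$ exist. This covers periodic signals, sums of sinusoids, almost all paths of stationary ergodic processes with finite variance, and polynomials of degree $k$. By Herglotz's theorem, these averages equal $\int\cos(2i\theta)\,dm(\theta)$ for a positive measure $m$ on $[0,\pi/2]$.

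The mean squares of the differences of orders $n+2$ and $n+3$ are

$$v=v_n=\int dm,\qquad v_{n+1}=\int\lambda^2dm .$$

We assume $v>0$ and define an effective frequency and, if it is nonzero, an effective power:

$$\Omega=2\sin\theta_0=\sqrt{v_{n+1}/v_n},\qquad P=v/\Omega^{2k}.$$

Thus $s_0=\sin^2\theta_0$ is the mean of $s$ under $m/v$. The *matched sinusoid* $\sqrt{2P}\cos(2\theta_0l+\pi/4)$ has power $P$ and the same $v_n$ and $v_{n+1}$ as $f$. Its measure is the mass $v$ at $\theta_0$. We mark its quantities by the subscript "sin".

**A review of the SG filter**

Let $N=2M+1\ge n+1$. The SG coefficients $W(i)$, $|i|\le M$, are symmetric. Among filters of length $N$ that reproduce polynomials of degree $n$, they uniquely minimize $V_N=\sum W(i)^2$. Put

$$E_N(\theta)=1-\sum_i W(i)\cos 2i\theta .$$

For a symmetric filter this is a polynomial in $s$ of degree at most $M$, and the reproducing property says exactly that it is divisible by $s^{k/2}$. Write $E_N=\lambda^kG_N$. Up to sign, the bias is the sequence $d$ filtered by $G_N$. The time-averaged MSE is therefore exactly

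$$\mathrm{MSE}(N)=B(N)+\sigma^2V_N,\qquad B(N)=\int G_N^2\,dm .$$

In particular $B_{\sin}(N)=PE_N(\theta_0)^2$. The window $N=k-1$ gives the identity filter, whose MSE is $\sigma^2$. We denote by $N_{opt}$ the smallest minimizer of the MSE over odd $N\ge k-1$, when a minimizer exists.

## III. SG filter with Gegenbauer polynomials

For $j\ge0$ let

$$R_j=\frac{C_j^{(k)}(\cos\theta)}{C_j^{(k)}(1)},\qquad \varphi_j=\sin^k\theta\,R_j,\qquad \nu=j+k,$$

and let $\langle p,q\rangle=\frac2\pi\int_0^{\pi/2}pq\,d\theta$. We use the following classical facts ([17, §4.7], [18, Ch. 18]).

**Property 1**: $|R_j|\le1$. The zeros of $C_j^{(k)}$ are simple, lie in $(-1,1)$, are symmetric about 0, and interlace with those of $C_{j+1}^{(k)}$. For even $j$, $R_j$ is a polynomial in $s$ of degree $j/2$.

**Property 2**: With primes denoting $d/d\theta$,

$$2\nu\cos\theta\,\varphi_j=(\nu+k)\varphi_{j+1}+(\nu-k)\varphi_{j-1}, \tag{3}$$

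$$\sin\theta\,\varphi_j'=(\nu+k)\varphi_{j+1}-\nu\cos\theta\,\varphi_j, \tag{4}$$

$$\varphi_j''+Q\varphi_j=0,\qquad Q=\nu^2-k(k-1)/\sin^2\theta . \tag{5}$$

**Property 3**: The functions $\lambda^kR_j$ with even $j$ are orthogonal, and

$$\|\lambda^kR_j\|^2=\frac{k\binom{2k}{k}}{\nu\binom{\nu+k-1}{2k-1}},\qquad 
\langle1,\lambda^kR_j\rangle=\frac{k\binom{k}{k/2}\binom{j/2+k-1}{k-1}}{\nu\binom{\nu+k-1}{2k-1}} .$$

The second formula comes from the constant term in the expansion of $C_j^{(k)}$ in the polynomials $C_i^{(k/2)}$ [18, (18.18.16)].

Define

$$T(\nu)=\frac{\nu^3}{K}\prod_{i=1}^{k-1}(\nu^2-i^2),\qquad g=\binom{k}{k/2}\Big/\binom{2k}{k},$$

$$c_j=g\binom{j/2+k-1}{k-1},\qquad b_N=g\binom{M+k/2}{k}.$$

The next lemma treats the filter as an extremal problem for its frequency response, in the spirit of Trench [6]. The number $b_N$ is the bias coefficient $|\mu|$ of [11], and (8) is a form of Greville's formula [4], [7].

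**Lemma 1**: Let $N\ge k+1$ and $j=N-1-k$, so that $\nu=N-1$. Then

$$G_N=\sum_{i\le j,\ i\text{ even}}c_iR_i,\qquad G_N(0)=b_N . \tag{6}$$

The number $a_j=V_{N-2}-V_N$ satisfies

$$b_N^2-b_{N-2}^2=a_jT(\nu),\qquad a_j\ge\nu^{-2}. \tag{7}$$

Moreover,

$$E_N'=k2^kb_N\,\varphi_{N-k}/\sin\theta . \tag{8}$$

**Proof**

By Parseval's identity, $V_N=\|1-E_N\|^2$. The minimum property of the filter therefore says that $E_N$ is the orthogonal projection of 1 onto the span of $\lambda^kR_i$, with $i\le j$ even. Property 3 gives the coefficients $c_i$, whose sum is $b_N$. This proves (6) and shows that $a_j=c_j^2\|\lambda^kR_j\|^2$.

We have $b_N=c_j(\nu+k)/(2k)$ and $b_{N-2}=c_j(\nu-k)/(2k)$. Hence

$$\frac{b_N^2-b_{N-2}^2}{a_j}=\frac{\nu^2\binom{\nu+k-1}{2k-1}}{k^2\binom{2k}k}=T(\nu).$$

Expanding the binomial coefficients also gives

$$a_j=2\left[\frac{k}{2^k}\binom{k}{k/2}\right]^2\frac{1}{\nu^2-1}\prod_{i=1}^{k/2-1}\frac{\nu^2-(2i)^2}{\nu^2-(2i+1)^2}\ \ge\ \nu^{-2}. \tag{9}$$

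Finally, (3) and (4) give $c_j\sin\theta\,\varphi_j'=k(b_N\varphi_{j+1}-b_{N-2}\varphi_{j-1})$. Summing this over the windows up to $N$ proves (8), since $b_{k-1}=0$. ∎

Since $G_N^2-G_{N-2}^2=c_jR_j(G_N+G_{N-2})$, Lemma 1 yields the identity on which the paper rests:

$$G_N^2-G_{N-2}^2=a_jT(\nu)\sum_{i\le j,\ i\text{ even}}\pi_iR_iR_j,\qquad \pi_i>0,\quad\sum\pi_i=1. \tag{10}$$

## IV. Optimum window length for every order

The lower bound will follow directly from (10). For the upper bound we need to compare $f$ with its matched sinusoid on short windows and to exclude all long windows. Lemmas 2 and 3 describe the frequency response, and Lemmas 4 and 5 carry out these two steps.

We use the function

$$h(u)=\frac{2u\,e^{\sqrt{1-u^2}-1}}{1+\sqrt{1-u^2}},\qquad 0\le u\le1,$$

familiar from Kapteyn's inequality for Bessel functions [18, §10.14]. It satisfies $h'/h=\sqrt{1-u^2}/u$ and increases from 0 to $2/e$. Also

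$$\log\frac u{h(u)}=\int_0^u\frac{1-\sqrt{1-t^2}}{t}\,dt,$$

so $u/h(u)$ is a power series in $u^2$ with positive coefficients. It increases from 1 to $e/2$.

Let $z_j$ be the first positive zero of $\varphi_j$, with $z_0=\pi$.

**Lemma 2**: The function $\varphi_j$ has a unique critical point $t_j$ in $(0,z_j)$, and $t_j\le\pi/2$. Furthermore:

(a) $t_{j+1}<t_j\le z_{j+1}$.

(b) $R_j$ is positive and nonincreasing on $[0,t_j]$, and $|R_j|\le R_j(t_j)$ on $[t_j,\pi/2]$.

(c) If $u=\nu\sin\theta/k\le1$, then $\theta\le t_j$ and

$$R_j(\theta)\ge\left(\frac{h(u)}u\right)^k,\qquad \varphi_j(\theta)\le\left(\frac{e\,h(u)}2\right)^k\max|\varphi_j| .$$

**Proof**

For $|\xi|<1$, the second derivative of $\log(\cos\theta-\xi)$ is $(\xi\cos\theta-1)/(\cos\theta-\xi)^2<0$. Thus $\log R_j$ is concave and nonincreasing on $[0,z_j)$, and $(\log\varphi_j)''\le-k/\sin^2\theta$. So $t_j$ exists and is unique. We have $t_0=\pi/2$, and $z_j\le\pi/2$ for $j\ge1$. By (5), on $(0,z_j)$,

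$$(\varphi_j'/\varphi_j)^2=-Q-(\log\varphi_j)''\ge k^2/\sin^2\theta-\nu^2 . \tag{11}$$

In particular $\nu\sin t_j\ge k$, and so $Q(t_j)>0$.

(a) The Wronskian $\varphi_j'\varphi_{j+1}-\varphi_j\varphi_{j+1}'$ vanishes at 0 and has derivative $(2\nu+1)\varphi_j\varphi_{j+1}>0$ on $(0,z_{j+1})$. Hence $\varphi_j'(t_{j+1})>0$. By (4), $\varphi_{j+1}>0$ on $(0,t_j)$.

(b) On $[t_j,\pi/2]$, the Sonin function $\varphi_j^2+\varphi_j'^2/Q$ has derivative $-Q'\varphi_j'^2/Q^2\le0$. So $|\varphi_j|\le\varphi_j(t_j)$ there, and we divide by $\sin^k\theta$.

(c) Since $\nu\sin t_j\ge k$, we have $\theta\le t_j$. Then (11) gives $\varphi_j'/\varphi_j\ge k\cot\theta\sqrt{1-u^2}$. Therefore $\varphi_j/h(u)^k$ is nondecreasing while $u\le1$. Comparing with its values at $u\to0$ and at $u=1$ gives the two bounds. ∎

The next lemma bounds the response outside the passband. Its first step, the comparison of successive arches, is the classical method of the stability literature [2-4]. The later steps supply constants independent of $n$ and $N$. Let $\Phi$ be the standard normal distribution function, so that $\Phi(-1)=0.1586\ldots$

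**Lemma 3**: Let $N\ge k+1$, $z=z_{N-k}$ and $A=E_N(z)$. Then $A\ge1$, $E_N$ increases on $[0,z]$, and

(a) $A/3\le E_N\le A$ on $[z,\pi/2]$;

(b) $E_N(t_{N-k})\ge A/2$;

(c) $E_N(\theta)\ge\Phi(-1)$ whenever $N\sin\theta\ge k$.

**Proof**

Write $\varphi=\varphi_{N-k}$, so that $\nu=N$ in (5). By (8), $E_N$ increases on $[0,z]$. Since $N-k$ is odd, $\varphi(\pi/2)=0$, and the zeros of $\varphi$ cut $[0,\pi/2]$ into complete arches. Let $I_1,I_2,\ldots$ be the integrals of $|\varphi|/\sin\theta$ over these arches.

*Step 1: successive arches.* Let $\zeta$ separate arches $r$ and $r+1$, and put $q=Q(\zeta)>0$. Since $Q$ increases, Sturm comparison applies with the sine arch $|\varphi'(\zeta)|\sin(\sqrt q\,t)/\sqrt q$, $0\le t\le\pi/\sqrt q$. This sine arch lies above the next arch $|\varphi(\zeta+t)|$ and below the previous arch $|\varphi(\zeta-t)|$. Therefore

$$I_{r+1}\le\frac{2|\varphi'(\zeta)|}{Q(\zeta)\sin\zeta}\le I_r . \tag{12}$$

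*Step 2: the first arch.* We prove that

$$I_1\ge\frac{3|\varphi'(z)|}{Q(z)\sin z}. \tag{13}$$

Put $q=Q(z)$ and $\alpha=\pi/(2z)\ge1$. Since $\int_0^z\varphi'^2=\int_0^zQ\varphi^2<q\int_0^z\varphi^2$, Wirtinger's inequality gives $q>4\alpha^2$. So $q=\alpha^2(3p+1)$ for some $p>1$. The function

$$Y=\alpha^{-1}|\varphi'(z)|\sin^p(\alpha\theta)\cos(\alpha\theta)$$

has the same value and slope as $\varphi$ at $z$. It solves $Y''+\tilde QY=0$ with $\tilde Q=q-\alpha^2p(p-1)\cot^2\alpha\theta$. Thus

$$\tilde Q-Q=k(k-1)F_1-\alpha^2p(p-1)F_2,$$

where $F_1=\csc^2\theta-\csc^2z$ and $F_2=\cot^2\alpha\theta$ both vanish at $z$.

The logarithmic derivative of $F_1'/F_2'$ is $[\psi(\alpha\theta)-\psi(\theta)]/\theta$, where

$$\psi(t)=t(\tan t+3\cot t)=3+2\sum_{r\ge1}\sum_{l\ge1}(4^r-4)\left(\frac t{\pi l}\right)^{2r}.$$

The series shows that $\psi$ increases on $(0,\pi/2)$. So $F_1'/F_2'$ is nondecreasing, and by the monotone form of l'Hôpital's rule so is $F_1/F_2$. Hence $\tilde Q-Q$ can change sign on $(0,z)$ only from negative to positive.

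The Wronskian $\varphi'Y-\varphi Y'$ vanishes at 0 and at $z$ and has derivative $(\tilde Q-Q)\varphi Y$, so it is nonpositive. Therefore $\varphi/Y$ is nonincreasing with limit 1 at $z$, and $\varphi\ge Y$. Also $\sin(\alpha\theta)/\sin\theta$ is nonincreasing on $(0,z]$, so it is at least $1/\sin z$. Consequently

$$I_1\ge\frac{|\varphi'(z)|}{\alpha\sin z}\int_0^z\sin^{p-1}(\alpha\theta)\cos(\alpha\theta)\,d\theta=\frac{|\varphi'(z)|}{\alpha^2p\sin z},$$

which implies (13).

By (12) and (13), the $I_r$ are nonincreasing and $I_2\le\frac23I_1$. Since $E_N'$ alternates in sign from arch to arch, (a) follows. Now $0\le E_N\le A$, and $E_N$ is a nonzero projection of 1. Hence $0<\langle1,E_N\rangle=\|E_N\|^2\le A\langle1,E_N\rangle$, and $A\ge1$.

*Step 3: distribution of the first arch.* Put $\tau=\log\tan(\theta/2)$, so that $d\tau=d\theta/\sin\theta$. If $\tau_1<\dots<\tau_{N-k}$ correspond to the zeros of $\varphi$ in $(0,\pi)$, then $\varphi$ is proportional to $\operatorname{sech}^N\tau\,\prod_i\sinh(\tau_i-\tau)$. On the first arch, where $\tau<\tau_1\le0$, define

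$$\ell=\frac{d\log\varphi}{d\tau},\qquad \kappa=-\frac{d\ell}{d\tau}=N\operatorname{sech}^2\tau+\sum_i\operatorname{csch}^2(\tau_i-\tau).$$

The function $\kappa$ is positive and increasing there. So $\log\varphi$ lies above its quadratic Taylor polynomial to the left of any given point, and below it to the right. By (8), $dE_N$ is proportional to $\varphi\,d\tau$. Integrating the two Gaussian bounds gives

$$\frac{E_N}{A-E_N}\ge\frac{\Phi(-\ell/\sqrt\kappa)}{1-\Phi(-\ell/\sqrt\kappa)},\qquad\text{that is,}\qquad E_N\ge A\,\Phi(-\ell/\sqrt\kappa).$$

At $t_{N-k}$ we have $\ell=0$, which proves (b).

The point with $N\sin\theta=k$ lies in $(0,t_{N-k}]$ by Lemma 2(c). There $0\le\ell\le k$, because $\ell$ decreases from the limit $k$. Equation (5) gives

$$\kappa=\ell^2-\ell\cos\theta+Q\sin^2\theta=\ell^2-\ell\cos\theta+k\ge\ell^2 .$$

Thus $E_N\ge\Phi(-1)$ at this point. Monotonicity on $[0,z]$ and (a) extend the bound to larger $\theta$. ∎

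**Lemma 4**: Let $N\ge k+1$, $j=N-1-k$ and $0<\bar\theta\le t_j$. As polynomials in $s\in[0,1]$, both $G_N^2$ and $G_N^2-G_{N-2}^2$ lie above their tangent lines at $\bar s=\sin^2\bar\theta$. Consequently, if $0<\theta_0\le t_j$, then

$$B(N)\ge B_{\sin}(N),\qquad B(N)-B(N-2)\ge B_{\sin}(N)-B_{\sin}(N-2). \tag{14}$$

**Proof**

For even $i\le j$ put $r_i=R_i/R_i(\bar\theta)$. By Lemma 2(a) and (b), the denominator is positive and

$$(s-\bar s)(1-r_i)\ge0\quad\text{on }[0,1]. \tag{15}$$

Applying (3) twice expresses $(1-s)r_i$ through $r_{i+2}$, $r_i$ and $r_{i-2}$. Evaluation at $\bar s$ shows that the three coefficients sum to $1-\bar s$. So for $i\le j-2$,

$$-(s-\bar s)r_i=\beta_i^+(r_{i+2}-r_i)-\beta_i^-(r_i-r_{i-2}),$$

with $\beta_i^+>0$, $\beta_i^-\ge0$ and $\beta_0^-=0$. Let $e_i$ be $r_i$ minus its tangent line at $\bar s$. Subtracting tangent lines on both sides gives

$$\beta_i^+(e_{i+2}-e_i)=\beta_i^-(e_i-e_{i-2})+(s-\bar s)(1-r_i).$$

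By (15) and induction, $0=e_0\le e_2\le\dots\le e_j$.

Next, $r_ir_l=r_i+r_l-1+(1-r_i)(1-r_l)$. The last term is nonnegative by (15) and vanishes to second order at $\bar s$. So every product $R_iR_l$ with even $i,l\le j$ lies above its tangent line. By (6) and (10), the same holds for the two polynomials in the statement.

To obtain (14), take $\bar s=s_0$ and integrate against $m$, using $\int(s-s_0)\,dm=0$. ∎

**Lemma 5**: If $N\Omega\ge2k$, then $B(N)\ge\Phi(-1)^2P>P/40$.

**Proof**

The assumption means $N\sin\theta_0\ge k$, so $N\ge k+1$. Put $\theta_1=t_{N-1-k}$. If $\theta_0\le\theta_1$, the claim follows from (14) and Lemma 3(c).

Suppose that $\theta_0>\theta_1$. Let $s_1=\sin^2\theta_1$ and $F(s)=E_N^2/s^k=4^kG_N^2$. Lemma 4 gives

$$F(s)\ge F(s_1)\,[1+\gamma(1-s/s_1)],\qquad \gamma=-s_1\frac{d\log F}{ds}(s_1). \tag{16}$$

By Lemma 2(a), $t_{N-k}<\theta_1\le z_{N-k}$. So $G_N$ is nonincreasing and $E_N$ is increasing on $[0,\theta_1]$, which gives $0\le\gamma\le k$. Lemma 3 gives

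$$F(s_1)\ge\frac{A^2}{4s_1^k},\qquad \frac{A^2}{9s^k}\le F(s)\le\frac{A^2}{s^k}\quad(s_1\le s\le1). \tag{17}$$

We claim that on $[0,1]$

$$F(s)\ge\frac{A^2}{36s_0^k}\,[1+\gamma(1-s/s_0)]. \tag{18}$$

For $s\le s_0$, put $t=\max(s,s_1)\le s_0$. By (16) and (17),

$$F(s)\ge\frac{A^2}{9t^k}\,[1+\gamma(1-s/t)].$$

Since $0\le\gamma\le k$, the right side is nonincreasing in $t\ge s$. We may therefore replace $t$ by $s_0$, and (18) follows.

For $s>s_0$, apply (16) at $\tilde s=ss_1/s_0\in(s_1,1)$. With (17), this gives

$$1+\gamma(1-s/s_0)\le F(\tilde s)/F(s_1)\le4(s_0/s)^k.$$

The lower bound on $F(s)$ in (17) then gives (18).

Integrating (18) against $4^{-k}m$ yields $B(N)\ge P/36>\Phi(-1)^2P$. ∎

We can now state the main result. Let $\nu_0>n+1$ be the unique root of (2), that is, $T(\nu_0)=\sigma^2/v$. Directly from (2),

$$N_0<\nu_0\le\sqrt{N_0^2+(n+1)^2}.$$

Let $N_-$ be the odd integer in $[\nu_0-1,\nu_0+1)$. Put

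$$\eta=\frac{\nu_0\Omega}{2(n+2)},\qquad \rho(\eta)=\begin{cases}h^{-1}(\eta)/\eta,&0<\eta\le2/e,\\ e/2,&\eta>2/e.\end{cases}$$

**Theorem 1**: Let $n\ge0$ be even and $\sigma>0$, and let $f$ be any signal as in Section II.

(a) The MSE is strictly decreasing over the windows $n+1\le N\le N_-$, and for every $N$

$$\mathrm{MSE}(N)\le v\,b_N^2+\sigma^2V_N . \tag{19}$$

If $\Omega=0$, in particular if $f$ is a polynomial of degree $n+2$, then (19) is an equality and $N_{opt}=N_-$. Thus $N_-$ minimizes the worst-case MSE over all signals with the given $v_n$.

(b) Suppose that $\Omega>0$ and

$$P\ge40\,\inf_N\mathrm{MSE}(N). \tag{20}$$

Then $f$ has an optimum window $N_{opt}$, its matched sinusoid has an optimum window $N_+$, and

$$\boxed{\ \nu_0-1\le N_-\le N_{opt}\le N_+\le\rho(\eta)\,\nu_0+1\ } \tag{21}$$

where

$$\rho(\eta)\le\min\left\{\frac e2,\ 1+\frac23\eta^2\right\}. \tag{22}$$

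By (19), condition (20) holds if $P\ge40(vb_{N_-}^2+\sigma^2V_{N_-})$. This can be checked from $n$, $\sigma$, $v_n$ and $v_{n+1}$ alone.

**Proof**

(a) By (10) and $|R_i|\le1$, with $j=N-1-k$,

$$\mathrm{MSE}(N)-\mathrm{MSE}(N-2)\le v\,a_j\,[T(N-1)-T(\nu_0)].$$

The right side is negative exactly when $N\le N_-$. Inequality (19) follows from $|G_N|\le b_N$. If $\Omega=0$, then $m$ is concentrated at $\theta=0$, where every $R_i=1$, and both inequalities are equalities.

(b) Call a window *short* if $N\Omega<2k$. There are finitely many short windows, and $N=k-1$ is one of them. By Lemma 5 and (20), $N_{opt}$ exists and is short. By (a), $N_{opt}\ge N_-$.

By Lemma 2(c), (14) holds for every short $N\ge k+1$. So $\mathrm{MSE}-\mathrm{MSE}_{\sin}$ is nonnegative and nondecreasing over the short windows. In particular the sinusoid also satisfies (20), so $N_+$ exists and is short. For every short $N>N_+$,

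$$\mathrm{MSE}(N)-\mathrm{MSE}(N_+)\ge\mathrm{MSE}_{\sin}(N)-\mathrm{MSE}_{\sin}(N_+)\ge0 .$$

Hence $N_{opt}\le N_+$.

It remains to bound $\nu=N_+-1$, and we may assume $\nu>\nu_0$. Put $u=\nu\Omega/(2k)<1$, so that $\nu/\nu_0=u/\eta$. Since $h(u)/u$ decreases, Lemma 2(c) gives $R_i(\theta_0)\ge(h(u)/u)^k$ for all $i\le\nu-k$. By (10), the inequality $\mathrm{MSE}_{\sin}(N_+)<\mathrm{MSE}_{\sin}(N_+-2)$ therefore implies

$$T(\nu)\,(h(u)/u)^{2k}<T(\nu_0).$$

The function $T(\nu)/\nu^{2k}$ increases for $\nu>k-1$, so $\nu/\nu_0<u/h(u)\le e/2$. The first of these inequalities says that $h(u)<\eta$. Hence $\nu/\nu_0\le\rho(\eta)$ in both cases of the definition of $\rho$, which proves (21).

For (22), convexity in $u^2$ gives $u/h(u)\le1+(e/2-1)u^2$. Take $u=h^{-1}(\eta)$ if $\eta\le2/e$, and $u=1$ otherwise. Then $\rho=u/h(u)$ and $u\le e\eta/2$. Since $(e/2-1)e^2/4<2/3$, (22) follows. ∎

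The constant 40 has not been optimized, but some condition like (20) is needed. For $n=0$ and a sinusoid, $|1-E_N(\theta_0)|\le2/(N\Omega)$, so

$$\mathrm{MSE}(N)\ge P+(\sigma^2-4P/\Omega)/N,$$

while $\mathrm{MSE}(N)\to P$. If $\sigma^2>4P/\Omega$, no optimum window exists.

The bounds $N_-$ and $N_+$ in (21) are attained, by polynomials and by sinusoids respectively. The next theorem shows that the closed-form factor $\rho$ is also best possible among factors independent of the order.

**Theorem 2**: Fix $\eta\in(0,2/e)$ and let $k=n+2\to\infty$. Take $\Omega=1/k$ and choose $\sigma^2/v$ so that $\nu_0=2\eta k^2$. Then (20) holds for all large $k$, and

$$N_+/\nu_0\to\rho(\eta).$$

There are also signals with the same $v$, $\Omega$ and $\sigma$ for which $N_{opt}/\nu_0\to1$.

**Proof**

Stirling's formula gives $K^{1/(2k)}\sim4k/e$. Hence

$$(\sigma^2/P)^{1/(2k)}=\Omega\,T(\nu_0)^{1/(2k)}\to e\eta/2<1 . \tag{23}$$

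Since $\inf_N\mathrm{MSE}(N)\le\sigma^2$, condition (20) holds for large $k$.

Put $\nu=N_++1$ and $u=\nu\Omega/(2k)=\eta\nu/\nu_0$. By (21), $\limsup u\le h^{-1}(\eta)<1$ and $\nu=O(k^2)$.

Each term $c_i\lambda^kR_i$ of $E_{N_++2}$ has norm at most 1, because it is a projection of 1. It is a combination of at most $\nu+1$ complex exponentials, so its maximum modulus is at most $\sqrt{\nu+1}$. Lemma 2(c) now gives

$$0\le E_{N_++2}(\theta_0)\le\nu\sqrt{\nu+1}\,(e\,h(u)/2)^k .$$

On the other hand, the optimality of $N_+$ and (7) give

$$\sigma^2\nu^{-2}\le\sigma^2(V_{N_+}-V_{N_++2})\le PE_{N_++2}(\theta_0)^2 .$$

Taking $2k$th roots and using (23), we get $\liminf h(u)\ge\eta$. Thus $u\to h^{-1}(\eta)$, which is the first claim.

For the second claim, take $f(l)=C_1l^k+C_2(-1)^l$, with constants chosen so that $m$ has mass $(1-s_0)v$ at 0 and mass $s_0v$ at $\pi/2$. By (10),

$$B(N)-B(N-2)\ge(1-2s_0)\,v\,a_jT(N-1).$$

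So $(1-2s_0)T(N_{opt}-1)<T(\nu_0)$. Since $s_0\to0$ and $N_{opt}\ge\nu_0-1$, the claim follows. ∎

In Theorem 2 we have $\nu_0\sim N_0$ and $N_0/n\to\infty$. Thus the assumption $N\gg n$ alone does not justify (1), even for a pure sinusoid. The true optimum can exceed $N_0$ by a factor arbitrarily close to $e/2$. For a fixed order, however, (1) is a correct limit under the smoothness assumed in [11].

**Corollary 1**: Let $f(l)=S(l/L)$, where $S$ is nonconstant, 1-periodic and has $n+2$ continuous derivatives. For fixed $n$ and $\sigma$, $N_{opt}$ exists for large $L$, and $N_{opt}/N_0\to1$ as $L\to\infty$.

**Proof**

Uniformly in $l$, $L^kd(l)=S^{(k)}(l/L)+o(1)$. Hence $v\sim L^{-2k}\int_0^1(S^{(k)})^2$, which agrees asymptotically with the definition of $v_n$ in [11]. Also $\nu_0\sim N_0\to\infty$ and $\nu_0=o(L)$.

Let $\tilde m$ be the restriction of $m$ to $\theta\le(L\nu_0)^{-1/2}$, with parameters $\tilde v$, $\tilde\Omega$ and $\tilde P$. Uniform approximation of $S^{(k)}$ by trigonometric polynomials shows that $\tilde v/v\to1$. Since $d$ has mean zero, $\tilde\Omega>0$. Moreover $\nu_0\tilde\Omega\to0$, so $\tilde P/(v\nu_0^{2k})\to\infty$.

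The functions $\lambda^kR_j$ with even $j$ are complete, so $V_N\to0$, and (9) then gives $V_N=O(1/N)$. By (19), $\mathrm{MSE}(N_-)=O(v\nu_0^{2k})$. The proofs of Lemmas 4 and 5 apply to any finite positive measure. Lemma 5, applied to $\tilde m\le m$, shows that for large $L$ the optimum exists and $N_{opt}\tilde\Omega<2k$.

Put $\nu=N_{opt}-1$ and $u=\nu\tilde\Omega/(2k)$. Integrate (10), using Lemmas 4 and 2(c) on $\tilde m$ and $|R_i|\le1$ on $m-\tilde m$. Optimality then gives

$$T(\nu)\left[\tilde v\,(h(u)/u)^{2k}-(v-\tilde v)\right]<v\,T(\nu_0).$$

Since $h(u)/u\ge2/e$, we get $\nu=O(\nu_0)$, and hence $u\to0$. The same inequality now gives $\nu\le(1+o(1))\nu_0$. Theorem 1(a) supplies the lower bound. ∎

## V. Numerical results

The following values are direct evaluations of the formulas above for $n=2$, where $K=5644800$.

**Short windows**

The length $N_-$ changes from $N-2$ to $N$ when $\sigma^2/v$ passes $T(N-1)$. Rounding (1) to the nearest odd integer places this change at $(N-1)^9/K$ instead. Table 1 compares the two.

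Table 1: Values of $\sigma^2/v$ at which the window length changes

| Change of length | 3 to 5 | 5 to 7 | 7 to 9 | 9 to 11 |
|---|---|---|---|---|
| Equation (2) | 0.0143 | 1.157 | 18.86 | 153.2 |
| Formula (1), rounded | 0.0464 | 1.785 | 23.78 | 177.2 |

For example, at $\sigma^2/v=1.5$ formula (1) rounds to 5. By Theorem 1(a), length 7 has strictly smaller MSE for every signal with this ratio.

**Long windows**

Take $f(l)=2\sin(0.006\pi l)$ and $\sigma=1$. Then $P=2$, $\nu_0\approx177.8$ and $N_-=177$. The right side of (19) at $N_-$ is about $0.014$, so (20) holds. We find $\eta\approx0.419$ and $\rho\approx1.051$. Therefore $177\le N_{opt}\le187$, for this signal and for every other signal with the same $v_2$ and $v_3$.

## VI. Conclusion

We bounded the exact MSE-optimal window length of an SG filter of any order. The root of equation (2), rounded to an odd integer, is the minimax length and a lower bound on the optimum for every signal. Under condition (20), the matched sinusoid gives the exact upper bound. Up to rounding, the ratio of the two bounds is at most $\rho(\eta)\le e/2$, and no smaller factor works for all orders. The formula of [11] is recovered as the fixed-order limit. Like that formula, the bounds use energies of the clean signal, and estimating these from noisy data is a separate problem that we have not treated.
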